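\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\im}{Im}

\title{Do Not Synchronize, Anneal:\\ Fictitious Play with Two Stepsizes Converges Linearly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fictitious Play moves each player toward a best response to the opponent's current strategy. Markakis and Santorinaios recently proposed choosing the length of this move by line search, aiming at the $\mathcal O(1/T)$ rate of the continuous-time dynamics. We show that stepsizes can do exponentially better if each player has its own. Under our rule, a player adds weight to its best response until its worst-case cumulative loss has grown by a random budget. With a fixed mean budget, the duality gap is $\mathcal O((m+n)\log T/T)$ with high probability in every $m\times n$ zero-sum game. If the mean is raised and then lowered geometrically, and the rare blocks of steps that fail a test are redrawn, the gap falls below $\epsilon$ in $\poly(m+n,1/\kappa)\log(1/\epsilon)$ rounds in every game with a unique equilibrium. Here $\kappa$ is a condition number, which is inverse polynomial for smoothed games. In contrast, whenever that equilibrium is not pure, simultaneous updates with a common stepsize leave a gap of $\Omega(1/T)$, however the stepsize is chosen.
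\end{abstract}

\section{Introduction}

Among iterative methods for zero-sum games, Fictitious Play \cite{Brown} asks the least of the players. Each one keeps a mixed strategy, finds a pure best response to the other's, and mixes it in. There is no regularizer and no projection. With the classical stepsize $1/(t+1)$, the price of this simplicity can be very slow convergence.

Markakis and Santorinaios \cite{MS} asked how much can be gained by optimizing the stepsize. Their Almost Greedy Fictitious Play (AGFP) minimizes the duality gap along the segment toward the pair of best responses, and forces a small overshoot so as not to get stuck. Its benchmark is the $1/T$ rate of Continuous Fictitious Play, which looks like a natural limit for any method of this kind.

Rock-Paper-Scissors shows where that limit comes from. Let a win, a draw and a loss pay $1$, $\frac12$ and $0$. Represent each strategy by unnormalized weights, and call a player's \emph{deficit} its total weight times the amount by which its guaranteed payoff falls short of $\frac12$. Suppose the best responses are Paper for the row player and Rock for the column player. Adding weight $a$ to Paper lowers the row deficit by $a/2$. Adding weight $a'$ to Rock raises the column deficit by $a'/2$. With a common stepsize the two effects cancel, and the gap shrinks only because the total weight grows.

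Nothing forces $a=a'$. Charge each player a loss of two minus its payoff, and give both the same loss budget. The player whose best response is winning can then afford the longer step, and the deficits no longer cancel (Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Row best response & Row weight & Column weight & Change in total deficit\\
\midrule
wins & $1$ & $1/2$ & $-1/4$\\
draws & $2/3$ & $2/3$ & $0$\\
loses & $1/2$ & $1$ & $-1/4$\\
\bottomrule
\end{tabular}
\caption{The effect of one unit of budget per player, while the best responses stay fixed.}\label{tab}
\end{table}

Against this gain stands the cost of overshooting the points where a best response changes. In a large game such changes may be very frequent, and it is not clear which effect prevails. For exponentially distributed budgets, however, the balance can be computed exactly.

\subsection{Contributions}

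We call the resulting method \emph{Budgeted Fictitious Play}. It uses exact best responses and positive stepsizes, and a round costs $\mathcal O(m+n)$ operations. We show that it preserves a Gibbs measure whose energy is a weighted sum of the two deficits and whose temperature is the mean budget.

At a fixed temperature, this gives a last-iterate gap of $\mathcal O((m+n)\log T/T)$ in every game, from every start, with an absolute constant (Theorem~\ref{th:all}). Up to the logarithm, this is the $\max\{m,n\}/T$ rate that \cite{MS} observed for AGFP in experiments on random games.

Our main result is that varying the temperature gives linear convergence (Theorem~\ref{th:main}). In every game with a unique equilibrium, and hence in almost every game, $\poly(m+n,1/\kappa_A)\log(1/\epsilon)$ rounds suffice for gap $\epsilon$. The number $\kappa_A$ need not be known (Corollary~\ref{cor:adapt}), and the smoothed complexity is polynomial (Corollary~\ref{cor:smooth}). To our knowledge, no stepsize rule was previously known to make Fictitious Play converge linearly on generic matrix games.

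Finally, in each of these games whose equilibrium is not pure, no simultaneous rule with a common stepsize beats $1/T$ (Theorem~\ref{th:lower}). This class includes AGFP.

\subsection{Related Work}

Robinson \cite{Robinson} proved that Fictitious Play converges in zero-sum games. Karlin's conjectured rate $\mathcal O(t^{-1/2})$ was refuted under adversarial tie-breaking by Daskalakis and Pan \cite{DP}, and without ties by Wang \cite{Wang}. Abernethy, Lazarsfeld and Wibisono \cite{ALW26} have since obtained the rate $\Theta(t^{-1/k})$ for every $k\ge2$. The continuous dynamics converge at rate $1/t$ \cite{Harris}. Their Hamiltonian structure, and the use of the unnormalized gap as an energy, appear in \cite{OvS,ALW21}.

The closest work is \cite{MS}, which gives an instance-dependent $\mathcal O(1/T)$ bound for AGFP and asks about unconditional and smoothed guarantees. We take from it the idea of combining a line search with deliberate noise, but we use none of its results. Other variants include the empirically faster methods of \cite{GZQ,Washburn} and Optimistic Fictitious Play, which has constant regret in $2\times2$ games \cite{LPSS}. Fictitious Play is also a Frank--Wolfe method for saddle points. Convergence is known for general monotone problems \cite{Hough}, but the fast rates require curvature of the objective or the domain \cite{GJL,Harks}, and matrix games have neither.

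Linear rates under an error bound are known for smoothing and optimistic gradient methods \cite{GPS,Wei}. Best-response oracles can also be used to simulate proximal steps \cite{CFK}, although the oracle is then no longer responding to the opponent's strategy. We use the smoothed analysis of the error bound by Anagnostides and Sandholm \cite{AS}.

Several of our ideas have precedents. Unequal, state-dependent learning rates stabilize gradient play in $2\times2$ games under the ``win or learn fast'' principle \cite{BV}, and asymmetric stepsizes are essential in \cite{SA}. Moving until an exponential budget is spent, and then passing the move on, is the mechanism of event-chain Monte Carlo \cite{BKW,PdW,MKK}. Lemma~\ref{lem:line} is a balance identity of that type. Annealing was analyzed for convex optimization in \cite{KV}, and the proof of Lemma~\ref{lem:cool} adapts the overlap-and-expansion scheme for geometric random walks \cite{LS}.

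\section{Preliminaries}

\paragraph{Notation.} The game is given by $A\in[0,1]^{m\times n}$. The row player maximizes, the value is $v$, and $N=m+n$. We write $\Delta_n$ for the simplex and $e_i$ for the basis vectors. For a vector $u$, $|u|$ is the sum of its coordinates, $\max u$ is the largest one, and $\|u\|$ is its $\ell_1$ norm. Scalars are added to matrices entrywise. Ties are broken toward the smallest index. We assume exact real arithmetic.

\begin{definition}[Duality gap]
For $(x,y)\in\Delta_m\times\Delta_n$, let $\psi(x,y)=\max_i(Ay)_i-\min_j(A^\top x)_j$.
\end{definition}

The gap lies in $[0,1]$ and vanishes exactly at the Nash equilibria. A profile with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium.

\subsection{Fictitious Play}

The players hold weights $X\in\mathbb R^m_{\ge0}$ and $Y\in\mathbb R^n_{\ge0}$, which represent the strategies $x=X/|X|$ and $y=Y/|Y|$. Initially $(X,Y)$ is an arbitrary strategy profile. A \emph{row step} adds a weight $a>0$ to the best response $i$ against $y$. Equivalently,
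\[
x\leftarrow(1-\eta)x+\eta e_i,\qquad \eta=\frac{a}{|X|+a}.
\]
Column steps are symmetric. A \emph{round} is a row step followed by a column step, as in Brown's original formulation (see \cite{Berger}). The classical method always takes $a=1$. We change only the choice of $a$.

\section{Budgeted Fictitious Play}

Let $P=2-A$ and $Q=1+A$ be the two players' loss matrices, with entries in $[1,2]$. Their worst-case cumulative losses are
\[
p(X)=\max P^\top X,\qquad q(Y)=\max QY.
\]
In Algorithm~\ref{alg:bfp}, each player takes the longest step that its budget allows. This line search is a ratio test. For the row player, $a=\min_j\,(p(X)+\theta E-(P^\top X)_j)/P_{ij}$. If $P^\top X$ and $QY$ are maintained, a round reads one row and one column of $A$.

\begin{algorithm}[h]
\caption{Budgeted Fictitious Play}\label{alg:bfp}
\textbf{Input}: Matrix $A$, weights $(X,Y)$\\
\textbf{Parameters}: Number of rounds $T$, temperature $\theta>0$
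\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Draw independent exponential variables $E,E'$ of mean $1$.
\STATE Let $i$ be the best response to $Y$. Set $X\leftarrow X+ae_i$, where $p(X+ae_i)=p(X)+\theta E$.
\STATE Let $j$ be the best response to $X$. Set $Y\leftarrow Y+a'e_j$, where $q(Y+a'e_j)=q(Y)+\theta E'$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The analysis uses the value of the game, although the algorithm does not. Put $B=A-v$, $\alpha=2-v$ and $\beta=1+v$. Then $P=\alpha-B$, $Q=\beta+B$ and $\alpha+\beta=3$. The \emph{state} is
\[
s=(u,w)=(BY,\,-B^\top X).
\]
The best responses are the indices $i(u)$ and $j(w)$ of the largest coordinates. Also $\psi(x,y)=\max u/|Y|+\max w/|X|$, and both terms are nonnegative. Therefore the \emph{energy}
\[
H(s)=\frac3\alpha\max u+\frac3\beta\max w
\]
satisfies
\begin{equation}\label{eq:gap}
\min\{|X|,|Y|\}\,\psi(x,y)\le H(s)\le 3\max\{|X|,|Y|\}\,\psi(x,y).
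\end{equation}

Since $p(X)=\alpha|X|+\max w$, a row step replaces $w$ by $w_a=w-aB^\top e_i$, where $i=i(u)$ and $a$ solves
\[
c(a):=\alpha a+\max w_a-\max w=\theta E.
\]
The function $c$ is piecewise linear, with slope $P_{i,j(w_a)}\in[1,2]$. Hence $\theta E/2\le a\le\theta E$, and for $\theta=1$ the weight $a$ has density
\begin{equation}\label{eq:dens}
P_{i,j(w_a)}\,e^{-c(a)}\le2,\qquad a>0.
\end{equation}
A column step is analogous, with $u_a=u+aBe_j$ and $c(a)=\beta a+\max u_a-\max u$.

The state is thus a Markov chain, which can be started anywhere in $\mathbb R^m\times\mathbb R^n$. It is \emph{homogeneous}: scaling the initial state and all budgets by a positive factor scales the whole run by that factor. So it suffices to study $\theta=1$. Define
\[
f(s)=\frac{Q_{i(u),j(w)}}{\beta}\,e^{-H(s)},\qquad g(s)=\frac{P_{i(u),j(w)}}{\alpha}\,e^{-H(s)}.
\]
Both lie between $\frac12e^{-H}$ and $2e^{-H}$. The first lemma says that a row step turns $f$ into $g$, and a column step turns $g$ back into $f$.

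\begin{lemma}[Balance along a line]\label{lem:line}
Fix $(u,w)$, and let $i=i(u)$ and $s(a)=(u,w_a)$ for $a\in\mathbb R$. For $a<a'$, let $\pi(a,a')=P_{i,j(w_{a'})}e^{c(a)-c(a')}$, the density with which a row step from $s(a)$ adds weight $a'-a$. Then
\begin{align}
\int_{-\infty}^{a'}f(s(a))\,\pi(a,a')\,da&=g(s(a')),\label{eq:full}\\
\tfrac14f(s(0))\,\pi(0,a')+\int_0^{a'}f(s(a))\,\pi(a,a')\,da&\le g(s(a'))\qquad(a'>0).\label{eq:half}
\end{align}
The same holds for column steps, with $f$ and $g$ exchanged.
\end{lemma}
\begin{proof}
Let $\Phi(a)=c(a)-H(s(a))$. Away from finitely many points, and with $j=j(w_a)$,
\[
\Phi'(a)=\alpha-B_{ij}+\frac3\beta B_{ij}=\frac\alpha\beta\,Q_{ij}.
\]
Denote the last expression by $r(a)$. It is defined for all $a$ and lies in $[\frac12,4]$. Substituting the definitions gives
\[
f(s(a))\,\pi(a,a')=g(s(a'))\;r(a)\,e^{\Phi(a)-\Phi(a')}.
\]
Since $\Phi(-\infty)=-\infty$, integration gives \eqref{eq:full}. The left side of \eqref{eq:half} equals
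\[
g(s(a'))\Big[1-\big(1-\tfrac14r(0)\big)e^{\Phi(0)-\Phi(a')}\Big]\le g(s(a')).
\]
For a column step, $\Phi'=\beta+B_{ij}-\frac3\alpha B_{ij}=\frac\beta\alpha P_{ij}$, and the rest is identical.
\end{proof}

Identity \eqref{eq:full} gives an invariant measure. Inequality \eqref{eq:half} lets us use it from a deterministic start, because an atom can stand in for the missing half-line. Let $\nu$ be the product measure on $\mathbb R^N_{\ge0}$ in which each factor is a unit atom at $0$ plus four times Lebesgue measure on $(0,\infty)$.

\begin{lemma}[Invariance and domination]\label{lem:inv}
Let $\theta=1$.
\begin{enumerate}
\item[(a)] The measure $\mu=f(s)\,ds$ on the space $\im B\times\im B^\top$ is invariant under a round.
\item[(b)] Start from any state $s_0$. Let $Z=(Z_X,Z_Y)$ be the weights added during a fixed number of steps, and let $s_Z=s_0+(BZ_Y,-B^\top Z_X)$. The law of $Z$ has density at most $4e^{H(s_0)-H(s_Z)}$ with respect to $\nu$.
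\end{enumerate}
\end{lemma}
\begin{proof}
(a) A row step leaves $u$, and hence $i$, unchanged. For fixed $u$, decompose $\im B^\top$ into lines parallel to $B^\top e_i$. By \eqref{eq:full} and Fubini's theorem, the step maps $f\,ds$ to $g\,ds$. If $B^\top e_i=0$, the state does not move and $f=g$ there. In the same way, the column step maps $g\,ds$ to $f\,ds$.

(b) We show by induction that the density is at most $f(s_Z)/f(s_0)$ before each row step, and at most $g(s_Z)/f(s_0)$ before each column step. This holds initially, since $\nu(\{0\})=1$. For a row step, fix $Z_Y$, which determines $i$, and fix all coordinates of $Z_X$ except the $i$th. In that coordinate the new law has no atom. By \eqref{eq:half}, its Lebesgue density is at most $4g(s_Z)/f(s_0)$, as required. Column steps are symmetric.
\end{proof}

High energies are therefore exponentially unlikely, up to a volume factor that is only polynomial in $T$.

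\begin{lemma}[Bounded increase]\label{lem:inc}
Let $\rho\in(0,1)$ and $T\ge6\ln(8/\rho)$. Run $T$ rounds at temperature $\theta$ from any state $s_0$. With probability at least $1-\rho$, each player adds a total weight in $[\theta T/4,\,2\theta T]$, and after every step
\[
H\le H(s_0)+\theta\,\big(4N\ln T+\ln(1/\rho)\big).
\]
\end{lemma}
\begin{proof}
Take $\theta=1$. By Chernoff's bound, a sum of $T$ budgets is below $T/2$ with probability at most $(\sqrt e/2)^T$, and above $2T$ with probability at most $(2/e)^T$. Both are at most $e^{-T/6}\le\rho/8$. So the weight bounds hold except with probability $\rho/2$, and they imply $|Z|\le4T$ throughout.

After any fixed step, Lemma~\ref{lem:inv}(b) gives
\[
\mathbb E\,e^{H-H(s_0)-|Z|/T}\le4\int e^{-|Z|/T}d\nu=4(1+4T)^N.
\]
Apply Markov's inequality at each of the $2T$ steps. Except with a further probability $\rho/2$, we get
\[
H-H(s_0)\le4+N\ln(1+4T)+\ln(16T/\rho)
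\]
throughout. Since $T\ge13$, we have $1+4T\le T^2$ and $16e^4T\le T^4\le T^{2N}$, which gives the claim.
\end{proof}

\begin{theorem}[Unconditional convergence]\label{th:all}
For every game, initial profile, $T\ge1$ and $\rho\in(0,1)$, the last iterate of Algorithm~\ref{alg:bfp} with $\theta=1$ satisfies, with probability at least $1-\rho$,
\[
\psi(x_T,y_T)\le\frac{16(m+n)\ln T+6\ln(8/\rho)}{T}.
\]
\end{theorem}
\begin{proof}
If $T<6\ln(8/\rho)$, the bound exceeds $1$. Otherwise use Lemma~\ref{lem:inc}. By \eqref{eq:gap}, the initial energy is at most $3$ and the final gap is at most $\frac4T(3+4N\ln T+\ln(1/\rho))$. Finally, $12\le6\ln8$.
\end{proof}

\section{Annealed Fictitious Play}

By \eqref{eq:gap}, the gap is roughly energy divided by weight. A high temperature accumulates weight quickly but raises the energy in proportion. Algorithm~\ref{alg:afp} therefore heats first, to gain an exponentially large weight. It then cools, which removes the energy and keeps the weight.

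\begin{algorithm}[h]
\caption{Annealed Fictitious Play}\label{alg:afp}
\textbf{Input}: Matrix $A$, any initial profile\\
\textbf{Parameters}: Accuracy $\epsilon\in(0,\frac12]$, integer $h\ge1$
\begin{algorithmic}[1]
\STATE Set $R=\lceil\log_2(1/\epsilon)\rceil$ and $L=h^{15}$.
\FOR{$b=0,\dots,2R$}
\STATE (Block $b$.) Continue Algorithm~\ref{alg:bfp} for $L$ rounds at temperature $\theta_b=2^{\min\{b,\,2R-b\}}$.
\STATE If the block fails the test below, discard it and draw it again.
\ENDFOR
\STATE \textbf{return} the last profile
\end{algorithmic}
\end{algorithm}

Let $W_b=L(\theta_0+\dots+\theta_b)$. Block $b$ \emph{passes} if the following hold.
\begin{enumerate}
\item[(T1)] Each player adds a total weight in $[\theta_bL/4,\,2\theta_bL]$.
\item[(T2)] If $b\ge1$, the gap is at most $1/h$ after every step.
\item[(T3)] The final gap is at most $h^{2/3}/W_0$ if $b=0$, and at most $h^{3/4}\theta_b/W_b$ if $b\ge1$.
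\end{enumerate}
The test is only a way of selecting stepsizes. The accepted blocks form a single Fictitious Play trajectory. We will also see that the test can be omitted at a small cost.

\subsection{Convergence Analysis}

From now on the game has a unique equilibrium $(x^*,y^*)$, with supports $I$ and $J$.

\begin{definition}[Condition number]\label{def:kappa}
Let $\kappa=\kappa_A$ be the largest number in $(0,1]$ such that
\begin{enumerate}
\item[(i)] $\psi(x,y)\ge\kappa\,(\|x-x^*\|+\|y-y^*\|)$ for all profiles, and
\item[(ii)] any two entries of $A$ in a common row or column are equal or differ by at least $\kappa$.
\end{enumerate}
\end{definition}

This number exists because $\psi$ is piecewise linear on a polytope and has a single zero. Condition (i) is the standard error bound \cite{GPS,Wei,AS}. It is a different quantity from the $\kappa_A$ of \cite{MS}.

The Goldman--Tucker theorem \cite{GT} gives an equilibrium in which every pure best response has positive probability. By uniqueness,
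\begin{equation}\label{eq:strict}
(By^*)_i<0\quad(i\notin I),\qquad(-B^\top x^*)_j<0\quad(j\notin J).
\end{equation}
Let $C$ be the $I\times J$ submatrix of $B$. We identify vectors in $\mathbb R^I$ and $\mathbb R^J$ with their extensions by zero, so $Cy^*=0$ and $C^\top x^*=0$. Call a vector \emph{balanced} if its coordinates sum to zero.

\begin{lemma}[Geometry of the support]\label{lem:geom}
We have $|I|=|J|=:k$, and the following hold.
\begin{enumerate}
\item[(a)] The map $\zeta\mapsto C\zeta$ is a bijection from the balanced vectors of $\mathbb R^J$ onto $\im C=\{u\in\mathbb R^I:x^*\cdot u=0\}$, and $\max C\zeta\ge\kappa\|\zeta\|$. The symmetric statement holds for $\xi\mapsto-C^\top\xi$.
\item[(b)] All positive coordinates of $x^*$ and $y^*$ are at least $\kappa$.
\item[(c)] If $\|y-y^*\|<\kappa$, every best response to $y$ lies in $I$. The symmetric statement holds for $x$ and $J$.
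\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\zeta$ be balanced and let $t>0$ be small. Then $y^*+t\zeta$ is a strategy. Since $x^*\cdot C\zeta=0$, we have $\max C\zeta\ge0$, so \eqref{eq:strict} gives $\psi(x^*,y^*+t\zeta)=t\max C\zeta$. Condition (i) now gives the inequality. The map is therefore injective from a space of dimension $|J|-1$ into one of dimension $|I|-1$. By symmetry the dimensions agree, and both maps are bijections.

(b) This is trivial for $k=1$. Otherwise, for $i\in I$, use (a) to write $x^*_i\one-e_i=C\zeta$ with $\zeta$ balanced. Two coordinates of $C\zeta$ differ by $1$, and any two entries of $C$ differ by at most $1$. So $\|\zeta\|\ge1$, and $x_i^*=\max C\zeta\ge\kappa$.

(c) Let $r\notin I$ and $\Delta=-(By^*)_r>0$. The vector $(B_{rj}+\Delta)_{j\in J}$ is orthogonal to $y^*$, so it equals $-C^\top\xi$ for a balanced $\xi$. For small $t>0$, the vector $x=(1-t)x^*+t(e_r+\xi)$ is a strategy. The coordinates of $-B^\top x$ equal $t\Delta$ on $J$ and are negative elsewhere. Hence $t\Delta=\psi(x,y^*)\ge\kappa t$. For $i\in I$, it follows that $(Ay)_i-(Ay)_r\ge\kappa-\|y-y^*\|>0$.
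\end{proof}

Near the equilibrium, play is thus confined to $I\times J$. The \emph{core chain} is the state process of Algorithm~\ref{alg:bfp} for this subgame, on the space $S=\im C\times\im C^\top$. The subgame also has value $v$, so Lemmas~\ref{lem:inv} and~\ref{lem:inc} apply with $C$ in place of $B$. Until the end of Lemma~\ref{lem:cool}, the temperature is $1$ and $H,f,\mu$ refer to the core chain.

Each $s\in S$ equals $(C\zeta,-C^\top\xi)$ for unique balanced vectors $\xi,\zeta$. Adding row weights $Z_X$ changes $\xi$ by $Z_X-|Z_X|x^*$, and similarly for $\zeta$. By Lemma~\ref{lem:geom}(a),
\begin{equation}\label{eq:norm}
\|\xi\|+\|\zeta\|\le H(s)/\kappa.
\end{equation}

We assume
\begin{equation}\label{eq:h}
h\ge c_0\,(N/\kappa)^2,
\end{equation}
where $c_0$ is an absolute constant large enough for the numerical inequalities below. Set
\[
\ell=h^2,\qquad\gamma=h^{-3},\qquad\tau=h^{-5},\qquad\rho=e^{-\sqrt h}.
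\]
A run of $\ell$ or $L$ rounds is \emph{regular} if it satisfies the conclusion of Lemma~\ref{lem:inc} with this $\rho$. In a regular run at temperature $1$, the energy rises by at most
\[
\Gamma:=60N\ln h+\sqrt h=\mathcal O(\sqrt h\,\ln h).
\]

\begin{observation}[Every strategy is played]\label{obs:all}
A regular run of $\ell$ rounds of the core chain that starts with $H\le3h$ plays every strategy of $I$ and $J$.
\end{observation}
\begin{proof}
The run ends with $H\le4h$, so by \eqref{eq:norm} the vector $\xi$ moves by at most $7h/\kappa$. If row $i$ is never played, then $\xi_i$ falls by $|Z_X|x_i^*\ge\kappa h^2/4>7h/\kappa$, a contradiction. Columns are symmetric.
\end{proof}

We do not need the core chain to mix. It is enough that it cannot distinguish a state from a slightly contracted copy of that state. Let $M$ be the transition kernel of $2\ell$ rounds.

\begin{lemma}[Overlap]\label{lem:overlap}
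If $s\in S$ and $H(s)\le2h$, then $M(s,\cdot)$ and $M((1-\tau)s,\cdot)$ are within total variation distance $\frac12$.
\end{lemma}
\begin{proof}
We couple a \emph{leader}, started at $s$, with a \emph{follower}, started at $(1-\tau)s$. Split the run into two halves of $\ell$ rounds.

\emph{The leader's run.} Call a state \emph{separated} if any two coordinates of $u$, and any two coordinates of $w$, differ by more than $\gamma$. A \emph{near miss} is a step that changes one of these differences and leaves it in $[-\gamma,\gamma]$. By Definition~\ref{def:kappa}(ii), a difference that changes does so at rate at least $\kappa$ per unit of weight. By \eqref{eq:dens}, it lands in $[-\gamma,\gamma]$ with probability at most $4\gamma/\kappa$. There are $4\ell$ steps, each affecting at most $k^2/2$ differences. So a near miss occurs with probability at most $8\ell k^2\gamma/\kappa\le8/c_0$.

Let $\mathcal G$ be the event that both halves are regular and there is no near miss. On $\mathcal G$, every strategy is played in each half, by Observation~\ref{obs:all}. By Lemma~\ref{lem:geom}(a), $C$ has no two equal rows or columns, so every difference changes during the first half. Hence, on $\mathcal G$, the leader is separated at half time and after every later step.

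\emph{First half.} The laws of $E$ and $(1-\tau)E$ are within total variation distance $\tau$. So, except with probability $2\ell\tau$, we can make every budget of the follower $1-\tau$ times the leader's. By homogeneity, if the leader is at $s'=(C\zeta,-C^\top\xi)$ at half time, then the follower is at $(1-\tau)s'$. It would catch up by adding the signed weights $\tau\xi$ and $\tau\zeta$, which we call its \emph{debts}. If the first half is regular, their total norm is at most $3h\tau/\kappa\le\gamma$.

\emph{Second half.} The follower tries to copy the leader's steps, and to pay the debt on each strategy the first time that strategy is played. That is, when the leader adds weight $a$ to row $i$, the follower tries to add $a+\delta$, where $\delta=\tau\xi_i$ the first time and $\delta=0$ afterwards. Columns are treated in the same way.

While these attempts succeed, the two states differ only by the unpaid debts. So each coordinate, and each difference of two coordinates of $u$ or of $w$, agrees up to $\gamma$. In particular, the best responses agree whenever the leader is separated.

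Consider a step from a separated state. Let $a>\gamma$ be a weight that takes the leader to a separated state. Then $a+\delta>0$. Compare the follower's density \eqref{eq:dens} at $a+\delta$ with the leader's at $a$. The matrix entries are equal, and the exponents differ by at most $2|\delta|+2\gamma\le4\gamma$. The follower's density is therefore at least $e^{-4\gamma}$ times the leader's. So we can couple the two steps so that, given any such $a$, the attempt succeeds with probability at least $1-4\gamma$. Also $\Pr(a\le\gamma)\le2\gamma$.

If an attempt or one of the conditions above fails, let the chains continue independently. If $\mathcal G$ holds and all attempts succeed, every debt is paid and the chains end in the same state. The probability that they do not is at most
\[
2\rho+8/c_0+2\ell\tau+2\ell\cdot6\gamma\le\tfrac12.\qedhere
\]
\end{proof}

Contracting a set of high-energy states increases its $\mu$-measure. Combined with the overlap, this shows that no such set can hold the chain for long.

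\begin{lemma}[Cooling]\label{lem:cool}
Start the core chain at any state with $H\le h$. With probability at least $1-4\rho$, its run of $L$ rounds is regular and ends with $H\le h^{2/3}$.
\end{lemma}
\begin{proof}
If $k=1$, then $H\equiv0$ and Lemma~\ref{lem:inc} suffices. Let $k\ge2$. Normalize Lebesgue measure on $S$ by using the first $k-1$ entries of $\xi$ and of $\zeta$ as coordinates. Then $\dim S\le N$, and \eqref{eq:norm} gives $\mu(S)\le2(2/\kappa)^N$. Let
\[
\Omega=\{s\in S:\sqrt h\le H(s)\le2h\},\qquad\lambda=1-\tau.
\]

\emph{Step 1: contraction.} Scaling preserves best responses, so $f(s/\lambda)\le e^{-\tau H(s)}f(s)$. Also $\lambda^{-\dim S}\le e^{2\tau N}$. A change of variables gives, for every measurable $G\ge0$,
\begin{equation}\label{eq:dil}
\int G(\lambda s)\,d\mu(s)\le\int G(s)\,e^{\tau(2N-H(s))}\,d\mu(s).
\end{equation}
Let $\varphi\in L^2(\mu)$ vanish outside $\Omega$, and put $\varphi_\lambda(s)=\varphi(\lambda s)$. On $\Omega$ we have $H\ge2N+4$, so $\|\varphi_\lambda\|_2\le e^{-2\tau}\|\varphi\|_2\le(1-\tau)\|\varphi\|_2$. By the triangle inequality,
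\begin{equation}\label{eq:move}
\|(\varphi-\varphi_\lambda)\one_\Omega\|_2\ge\tau\|\varphi\|_2.
\end{equation}

\emph{Step 2: escape from $\Omega$ under $\mu$.} Let $D(s)=\int(\varphi(s)-\varphi(s'))^2M(s,ds')$. Since $\mu$ is invariant, $\int D\,d\mu=2\|\varphi\|_2^2-2\langle\varphi,M\varphi\rangle$. For $s\in\Omega$, Lemma~\ref{lem:overlap} says that $M(s,\cdot)$ and $M(\lambda s,\cdot)$ have a common part of mass at least $\frac12$. Integrate
\[
(\varphi(s)-\varphi(\lambda s))^2\le2(\varphi(s)-\varphi(s'))^2+2(\varphi(\lambda s)-\varphi(s'))^2
\]
over $s'$ against that part. This gives $(\varphi(s)-\varphi(\lambda s))^2\le4D(s)+4D(\lambda s)$. By \eqref{eq:dil}, $\int D(\lambda s)\,d\mu\le2\int D\,d\mu$. So \eqref{eq:move} yields $\tau^2\|\varphi\|_2^2\le12\int D\,d\mu$, that is,
\[
\langle\varphi,M\varphi\rangle\le(1-\tau^2/24)\,\|\varphi\|_2^2.
\]
Let $K\varphi=\one_\Omega M\varphi$. Invariance and Jensen's inequality give $\|K\varphi\|_2\le\|\varphi\|_2$, and hence
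\[
\big\|\tfrac12(\varphi+K\varphi)\big\|_2^2\le(1-\tau^2/48)\,\|\varphi\|_2^2.
\]
Now $K^t\one_\Omega(s)$ is the probability that the $M$-chain started at $s$ lies in $\Omega$ at all times $0,\dots,t$. It is nonincreasing in $t$, so the binomial theorem gives $K^t\one_\Omega\le2^{-t}(\mathrm{Id}+K)^t\one_\Omega$. For $t=h^{12}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:esc}
\int K^t\one_\Omega\,d\mu\le e^{-t\tau^2/96}\mu(\Omega)\le2(2/\kappa)^Ne^{-h^2/96}.
\end{equation}

\emph{Step 3: the deterministic start.} Suppose the first $\ell$ rounds are regular. By Observation~\ref{obs:all}, the added weights $Z$ then have all coordinates positive, and there $\nu$ is $4^{2k}$ times Lebesgue measure. The linear map from $Z$ to the change of state together with $(|Z_X|,|Z_Y|)$ preserves volume, and both totals are at most $2\ell$. Apply Lemma~\ref{lem:inv}(b) and integrate out the totals. Restricted to this event, the state after $\ell$ rounds has Lebesgue density at most
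\[
4^{N+1}(2\ell)^2e^{h-H(s)}\le4^{N+3}\ell^2e^h f(s).
\]
Call the rounds $\ell,3\ell,\dots,(2h^{12}+1)\ell$ \emph{checkpoints}. All of them precede round $L$. By \eqref{eq:esc}, the probability that the first $\ell$ rounds are regular and the state lies in $\Omega$ at every checkpoint is at most
\[
4^{N+3}\ell^2e^h\cdot2(2/\kappa)^Ne^{-h^2/96}\le e^{2h-h^2/96}\le\rho.
\]

So, with probability at least $1-3\rho$, the whole run is regular and the state is outside $\Omega$ at some checkpoint. A regular run keeps $H\le2h$, so $H<\sqrt h$ at that checkpoint. Apply Lemma~\ref{lem:inc} to the $L$ rounds that follow the first checkpoint with $H<\sqrt h$, extending the run as needed. Except with a further probability $\rho$, the energy at round $L$ is at most $\sqrt h+\Gamma\le h^{2/3}$.
\end{proof}

It remains to check that heating never brings a strategy outside the support back into play.

\begin{theorem}[Linear last-iterate convergence]\label{th:main}
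There is an absolute constant $c_0$ with the following property. Let $A$ have a unique equilibrium, let $h\ge c_0((m+n)/\kappa_A)^2$, and let
\[
T=(2R+1)\,h^{15},\qquad R=\lceil\log_2(1/\epsilon)\rceil.
\]
\begin{enumerate}
\item[(a)] From any initial profile, Algorithm~\ref{alg:afp} almost surely produces a Fictitious Play trajectory of $T$ rounds whose last iterate has gap at most $\epsilon$. The expected number of rounds computed, including discarded ones, is at most $2T$.
\item[(b)] If the test is omitted and nothing is discarded, the last iterate has gap at most $\epsilon$ with probability at least $1-4(2R+1)e^{-\sqrt h}$.
\end{enumerate}
\end{theorem}
\begin{proof}
If block $2R$ passes, then (T3) and $W_{2R}\ge2^RL$ give a gap of at most $2^{-R}\le\epsilon$. Since $4\rho\le\frac12$, both parts follow from one claim: \emph{given any history in which blocks $0,\dots,b-1$ passed, block $b$ passes with probability at least $1-4\rho$.}

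For $b=0$, a regular run satisfies (T1). By \eqref{eq:gap}, it ends with gap at most $4(3+\Gamma)/L\le h^{2/3}/W_0$.

Now let $b\ge1$ and $\theta=\theta_b$. Here $H$ denotes the energy of the full game and $\widetilde H$ that of the core chain. By (T1), both total weights after each earlier block $b'$ lie in $[W_{b'}/4,\,3W_{b'}]$. By (T3) and \eqref{eq:gap}, the energy after block $0$ is at most $9h^{2/3}$. Likewise, at the start of block $b$,
\begin{equation}\label{eq:start}
H\le9h^{3/4}\theta_{b-1}\le h\theta,\qquad|X|,|Y|\ge\theta L/8.
\end{equation}

\emph{Splitting the energy.} To a state $(u,w)$ of the full game, associate
\[
\tilde s=\big(u_I-(x^*\cdot u)\one,\ w_J-(y^*\cdot w)\one\big)\in S,\qquad F=\frac3\alpha\,x^*\cdot u+\frac3\beta\,y^*\cdot w.
\]
Optimality of $x^*$ and $y^*$ gives $F\ge0$, and clearly $F\le H$. Adding weight to a strategy of $I$ or $J$ leaves $x^*\cdot u$ and $y^*\cdot w$ unchanged, and moves $\tilde s$ as in the subgame. Whenever the best responses lie in $I\times J$, we have $H=\widetilde H(\tilde s)+F$.

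Since the end of block $0$, the gap has been at most $1/h<\kappa^2$. By Definition~\ref{def:kappa}(i) and Lemma~\ref{lem:geom}(c), all best responses since then have been in $I\times J$. So at the start of block $b$ we have $F\le9h^{2/3}$ and $\widetilde H\le h\theta$.

\emph{Comparison with the core chain.} Run the core chain from $\tilde s$ at temperature $\theta$, with the budgets of block $b$. By Lemma~\ref{lem:cool} and homogeneity, with probability at least $1-4\rho$ it satisfies (T1), keeps $\widetilde H\le2h\theta$, and ends with $\widetilde H\le h^{2/3}\theta$. Assume this happens, and add its steps to $(X,Y)$.

At the start, Definition~\ref{def:kappa}(i) applied to $(x,y^*)$ gives $\big\|X-|X|x^*\big\|\le\max w/\kappa\le h\theta/\kappa$. The vector $X-|X|x^*$ then changes exactly as $\xi$ does, so by \eqref{eq:norm} it moves by at most $3h\theta/\kappa$. By \eqref{eq:start}, after every step
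\[
\|x-x^*\|\le\frac{32h}{\kappa L}<\kappa,
\]
and the same holds for $y$. By Lemma~\ref{lem:geom}(c), before and after every step the maxima defining $p$ and $q$ are attained only in $J$ and $I$. So each core step uses the true best response and solves the budget equation of the full game. That equation has a unique solution. Hence these are exactly the steps of block $b$.

\emph{The test.} We already have (T1). Throughout the block, $H=\widetilde H+F\le3h\theta$, so the gap is at most $24h/L\le1/h$. This is (T2). At the end, $H\le10h^{2/3}\theta$, because $\theta\ge1$. The final gap is then at most $40h^{2/3}\theta/W_b\le h^{3/4}\theta/W_b$. This is (T3).
\end{proof}

In part (b) the temperatures are fixed in advance, and a player's stepsize depends only on its own weights, best response and budget. For a constant success probability, it suffices that $h$ satisfy \eqref{eq:h} and exceed a constant times $\ln^2(2R+1)$. Omitting the test thus costs only a factor polynomial in $\log\log(1/\epsilon)$.

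\begin{corollary}[Adaptive $h$]\label{cor:adapt}
Without knowledge of $\kappa_A$, a Fictitious Play trajectory ending with gap at most $\epsilon$ can be computed in $\mathcal O\big(((m+n)/\kappa_A)^{30}\log(1/\epsilon)\big)$ expected rounds.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:afp} with $h=1,2,4,\dots$, each time from the current profile. Abandon a run once it has discarded $2R+1$ blocks, and stop at the first completed run. By (T3), a completed run has gap at most $\epsilon$, whatever $h$ is. Each run costs at most $2(2R+1)h^{15}$ rounds. Once \eqref{eq:h} holds, the expected number of discards is at most $8\rho(2R+1)$, so the run is abandoned with probability at most $8\rho\le2^{-16}$. The expected cost is therefore within a constant factor of the cost bound for the first $h$ that satisfies \eqref{eq:h}.
\end{proof}

\begin{corollary}[Smoothed games]\label{cor:smooth}
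Add independent centered Gaussians of variance $\sigma^2\le1$ to the entries of any matrix in $[-1,1]^{m\times n}$, and rescale the result to $[0,1]$. With probability $1-1/\poly(mn)$ over the game, the method of Corollary~\ref{cor:adapt} takes $\poly(m,n,1/\sigma)\log(1/\epsilon)$ expected rounds, for every $\epsilon$.
\end{corollary}
\begin{proof}
The perturbed game almost surely has a unique equilibrium $z^*$. By \cite[Theorem 1.4]{AS}, with probability $1-1/\poly(mn)$ it satisfies $\psi(z)\ge\|z-z^*\|_2/\poly(m,n,1/\sigma)$ for all profiles $z$. By Gaussian tail and density bounds, with probability $1-\mathcal O(1/(mn))$ all entries are at most $2mn$ in absolute value and any two differ by at least $\sigma/(mn)^3$. Rescaling and passing to the $\ell_1$ norm lose only polynomial factors. So $1/\kappa_A\le\poly(m,n,1/\sigma)$.
\end{proof}

\subsection{The Limit of a Common Stepsize}

The cancellation seen in Rock-Paper-Scissors is an obstruction in all of these games, unless the equilibrium is pure.

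\begin{theorem}[Common stepsizes]\label{th:lower}
Let $A$ have a unique equilibrium $z^*$, which is not pure, and let $z_0\ne z^*$. Let $z_{t+1}=(1-\eta_t)z_t+\eta_t(e_{i_t},e_{j_t})$, where $i_t,j_t$ are any best responses at $z_t$ and the $\eta_t\in[0,1]$ are arbitrary. Then, for every $T$,
\[
\psi(z_T)\ge\Big(\frac1{\psi(z_0)}+\frac{T}{2\kappa_A^2}\Big)^{-1}.
\]
\end{theorem}
\begin{proof}
Write $\psi_t=\psi(z_t)$. Evaluate $z_{t+1}$ against $i_t$ and $j_t$. The two terms $\eta_tA_{i_tj_t}$ cancel, which gives $\psi_{t+1}\ge(1-\eta_t)\psi_t$. Since $k\ge2$, Lemma~\ref{lem:geom}(b) shows that every pure profile is at $\ell_1$ distance at least $4\kappa$ from $z^*$. Hence
\[
4\kappa\eta_t\le\|z_{t+1}-z^*\|+(1-\eta_t)\|z_t-z^*\|\le\frac{\psi_{t+1}+(1-\eta_t)\psi_t}{\kappa}\le\frac{2\psi_{t+1}}\kappa.
\]
It follows that $\psi_t-\psi_{t+1}\le\eta_t\psi_t\le\psi_t\psi_{t+1}/(2\kappa^2)$. By induction, $\psi_{t+1}>0$ and $1/\psi_{t+1}\le1/\psi_t+1/(2\kappa^2)$.
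\end{proof}

\section{Discussion and Future Work}

The $1/T$ rate of Continuous Fictitious Play is a barrier for synchronized players, but not for Fictitious Play with general stepsizes. With two stepsizes, exact best responses give the same kind of guarantee as optimistic gradient methods: a linear rate with polynomial smoothed complexity. The exponent in Corollary~\ref{cor:adapt} is far too large for practice, and we have not tried to reduce it. We have run no experiments. Algorithm~\ref{alg:bfp}, whose constants are small, is the natural one to test first.

Theorem~\ref{th:main} does not cover games with several equilibria. There, heating may bring in strategies that belong to no equilibrium, and cooling cannot remove the energy $F$ that they add. We do not know whether a linear rate is possible in all such games, or whether the dependence on $\kappa_A$ can be made logarithmic.

Finally, randomness enters through the exact identity of Lemma~\ref{lem:line}, while the gain in Table~\ref{tab} is already present for constant budgets. It would be interesting to know in which games that deterministic rule keeps the energy bounded.

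\end{document}
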